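# Mixture-of-Transformers Fail in Two Steps: A Theoretical Study on Long Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Mixture-of-Transformers (MoT) of Li, Wu, Lin, Liang and Shroff, attention is meant to filter out Gaussian noise tokens. However, the router reads the tokens before attention is applied, and every noise token issues a query whose answer is added to the output. We ask how many noise tokens the model can tolerate on its $N$-mixture classification problem. With $L=\exp(\alpha d/\sigma_\xi^2)$ tokens of dimension $d$ and noise level $\sigma_\xi$, we prove that the best achievable logistic loss tends to $0$ for $\alpha<1/4$, to $\frac12\log2$ for $1/4<\alpha<1/2$, and to $\log2$ for $\alpha>1/2$. The model therefore stops matching two signal tokens at the square root of the length at which it stops detecting them. For every sufficiently small constant $\sigma_\xi$, the lower bounds hold in every dimension, for arbitrary weights and exponentially many experts. Their main ingredient is that no choice of weights lets one attention head cancel its own noise. The matching constructions use the noise tokens as random queries to compute a Steiner point. Max pooling in the router restores vanishing loss for all $\alpha<1/2$.

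## 1 Introduction

A Mixture-of-Transformers sends each input to one of several experts, each with its own attention head and readout. Li et al. [1] study this model on inputs that contain a class signal, a labeled signal, a distractor, and $L-3$ Gaussian noise tokens. In their account, the router identifies the class and the chosen expert attends to the matching signal. They argue that this suppresses the noise that limits an attention-absent Mixture-of-Experts (MoE).

Their bound for MoE deteriorates with $L$, while their guarantee for MoT does not mention $L$. Two features of the architecture suggest that length should matter. The router sees the unfiltered sum of the tokens. The expert adds up the answers to all $L$ queries, of which only three come from signals. This raises the question:

*How long can the context be before no choice of MoT weights solves the problem?*

Our contributions are as follows.

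- We find **two sharp thresholds** (Theorem 1). The optimal loss jumps from $0$ to $\frac12\log2$ at $L=e^{d/4\sigma_\xi^2}$, and to the chance value $\log 2$ at $L=e^{d/2\sigma_\xi^2}$. The input determines the label at every length, so both failures are due to the architecture.

- We prove that **one head cannot cancel its noise** (Proposition 2). This holds for every key-query matrix and every readout, including those whose values are correlated with the scores. The resulting lower bounds apply to every training algorithm.

- We identify **a mechanism that works in long contexts**. Routing by class is already impossible once $L\gg d/\sigma_\xi^2$ (Lemma 1). An expert can continue exponentially further by using the noise tokens to probe the convex hull of the input (Proposition 1). A max-pooled router squares the attainable length (Proposition 3).

## 2 Related Works

**Mixture classification.** Chen et al. [2] analyze MoE on clustered data with distractors. They use a four-sample argument to show that a function that is additive over patches must fail, and our quadruples follow this idea. Self-attention is not additive, so our task is to find when its non-additive part becomes unusable. H. Yang et al. [3] train a two-head transformer on a two-mixture problem, and [1] studies MoT with $N$ classes. These works do not determine a maximal context length.

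**Attention among noise tokens.** Building on Oymak et al. [4], Barnfield, Cui and Lu [5] study detection of a sparse signal by one learned query. With unit noise, signal strength above $\sqrt{2\log L}$ suffices, whereas a pooled linear classifier needs order $\sqrt L$. Ghaffari et al. [6] prove that a margin of $\sqrt{2\log L}$ is necessary for one row of independent Gaussian scores, assuming that the decoder cannot use weakly attended evidence. This scale corresponds to our second threshold. We establish it for full self-attention without that assumption. Our first threshold corresponds to the larger strength $2\sqrt{\log L}$ and, to our knowledge, is new.

**Pooled Gaussian self-attention.** Bohbot et al. [7] and N. Yang [8] study convergence rates of attention in long contexts. The latter finds sharp pooled fluctuation exponents for pure noise in fixed dimension, and shows that strong queries saturate at the boundary of the sample. Our exponent $\kappa$ matches the strong-score exponent found there. The lower bounds on pooled fluctuations in [8] concern heads whose values are independent of the scores, or a particular rank-one head. We need a lower bound for every head, in the presence of signals, with dimension up to a multiple of $\log L$.

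**Tools.** We use the random-energy calculation [9], the second-moment method for sparse mixtures [10], and the support-function formula for the Steiner point [11]. Hardmax attention is described as optimization over a convex hull in [12]. Subtracting two heads to cancel noise is the idea of the Differential Transformer [13].

## 3 System Model

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B(x,a)$ for a closed ball. Families of tokens are counted with multiplicity. The logistic loss is $\ell(z)=\log(1+e^{-z})$.

### 3.1 Data Model

Let $N\ge2$, and let $c_1,\dots,c_N,v_1,\dots,v_N\in\mathbb R^d$ be orthonormal. Put $s=\sigma_\xi/\sqrt d$.

**Definition 1** ($N$-mixture of classification [1]). Draw distinct indices $n,n'\in[N]$ and signs $y,\epsilon\in\{\pm1\}$ uniformly. The input consists of the *signal set* $T=\{c_n,\,yv_n,\,\epsilon v_{n'}\}$ and an independent *cloud* $\Xi=(\xi_1,\dots,\xi_{L-3})$ of i.i.d. $\mathcal N(0,s^2I_d)$ tokens, in random order. The label is $y$.

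Except in Lemma 1, we fix $\alpha>0$ and set
$$L=\lceil e^{\alpha d/\sigma_\xi^2}\rceil,\qquad \rho=\sqrt{2\alpha}.$$
Thus $\rho\approx s\sqrt{2\log L}$ is the extent of the cloud in a fixed direction.

### 3.2 Structure of the MoT Model

For a family $S$ of tokens and a query $q$, let
$$Z_S(q)=\sum_{x\in S}e^{q\cdot x},\qquad \mu_S(q)=\nabla\log Z_S(q).$$
The vector $\mu_S(q)$ is the softmax average of the tokens. An expert with key-query matrix $A$ and readout $w$ outputs
$$f(S)=\sum_{x\in S}w\cdot\mu_S(Ax). \tag{1}$$
This is the expert of [1], with $A=W_{KQ}$ and $w=W$.

An MoT has $M$ experts $(w_i,A_i)$. Its router selects the index maximizing $\theta_i\cdot\sum_{x\in S}x+\chi_i$, with ties going to the smallest index. The perturbations $\chi_i$ are independent of the data and may have any law. We write $\mathcal L=\mathbb E\,\ell(yf(T\cup\Xi))$, where $f$ is the selected expert.

## 4 Theoretical Results

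We first describe what an expert can and cannot compute in a long context, which determines the optimal loss. We then compare MoT with related architectures.

### 4.1 Long-Context Analysis

The next proposition shows that the noise queries can perform a useful computation.

**Proposition 1** (Noise queries compute a Steiner point). *Fix $d$, three vectors $T$, a vector $b$, and a positive definite matrix $\Omega$. Take $A=s^{-4}\Omega^{-1/2}$ and $w=\Omega^{-1}b/L$. As $s\to0$, the output $f(T\cup\Xi)$ converges in mean square to*
$$F(T)=\mathbb E\Big[(b\cdot g)\max\Big\{\rho|g|,\ \max_{t\in T}g\cdot t\Big\}\Big],\qquad g\sim\mathcal N(0,\Omega^{-1}).$$

See Appendix B for the proof. For $\Omega=I$, the limit is the inner product of $b$ with the Steiner point of the convex hull of $T\cup\mathbb B(0,\rho)$.

This formula explains both thresholds. A unit signal $t$ is seen only by query directions in the spherical cap $\{u:u\cdot t>\rho\}$. The cap is nonempty exactly when $\rho<1$. The caps of two orthogonal signals overlap exactly when $\rho<1/\sqrt2$. Without overlap, $F$ is additive over the signals and cannot tell the labeled signal from the distractor.

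The formula does not give a lower bound, however. The query $c_n$ can still attend to $v_n$ whenever $\rho<1$, and a large readout could amplify this small contribution. We must show that doing so always amplifies a larger amount of noise.

**Definition 2** (Groups and contrasts). A *group* is a list of labeled signal sets $(T_j,y_j)$ of one of two types.

- A *pair* consists of $\{c_n,v_n,\epsilon v_{n'}\}$ and $\{c_n,-v_n,\epsilon v_{n'}\}$. We set $r=1$.
- A *quadruple* consists of $\{c,v_n,-v_{n'}\}$ and $\{c,-v_n,v_{n'}\}$ for $c\in\{c_n,c_{n'}\}$. We set $r=1/\sqrt2$.

The *contrast* of an expert on the group is $I(\Xi)=\sum_jy_jf(T_j\cup\Xi)$.

Lemma 2 defines *regular* clouds, an event of probability tending to one that does not depend on the weights. We measure sensitivity to noise by modifying such clouds.

**Definition 3** (Planting). A *planting* is a random modification $\Xi\mapsto\Xi'$ that moves the token sum of a regular cloud by at most $L^{1/8}$ and satisfies
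$$\mathbb P(\Xi'\in\mathcal E)\le L^{o(1)}\,\mathbb P(\Xi\in\mathcal E)^{1/2} \tag{2}$$
uniformly over permutation-invariant events $\mathcal E$.

**Proposition 2** (One head cannot cancel its noise). *Fix $\rho>r$. Consider any sequence of instances with $\sigma_\xi\to0$, each with a group and an expert with $|w|=1$. The dimension is arbitrary. Put*
$$\beta=s^2\|A\|,\qquad \kappa=\frac{\beta^2}{1+\beta^2},\qquad \Delta=L^{\kappa r^2/\rho^2}.$$
*The following statements hold eventually.*

*(i) Every regular cloud satisfies $|I(\Xi)|\le\Delta L^{C_1\sqrt{\sigma_\xi}}$, where $C_1$ depends only on $\alpha$.*

*(ii) Suppose that $\beta$ converges in $[0,\infty]$. There are a constant $c>0$ and a planting such that, for all regular $\Xi$ outside an event of probability at most $L^{-c}$,*
$$\mathbb P\Big(|I(\Xi')|\le\Delta L^{o(1)}\ \text{ and }\ |f(T_1\cup\Xi')|\ge\Delta L^{c}\ \Big|\ \Xi\Big)\ge L^{-o(1)}.$$

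See Appendix C for the proof. An expert with a small readout has negligible contrast. If the readout is large enough for the contrast to matter, some clouds produce a much larger output, and one member of the group then has a large negative margin. Together with Proposition 1, this gives our main result.

**Theorem 1** (Optimal loss of MoT). *Fix $\alpha\notin\{1/4,1/2\}$ and define*
$$\mathcal L^*(\alpha)=\begin{cases}0,&\alpha<1/4,\\ \frac12\log2,&1/4<\alpha<1/2,\\ \log2,&\alpha>1/2.\end{cases}$$

*(a) Fix $N$, and let $s\to0$ with $d\ge4N$. There are single experts with $|w|\le L^{-1+o(1)}$ and $\mathcal L\le\mathcal L^*(\alpha)+o(1)$.*

*(b) There is $\sigma_*(\alpha)>0$ such that, for all $\sigma_\xi\le\sigma_*(\alpha)$, $N\ge2$, $d\ge2N$ and $M\le e^{d/\sigma_\xi}$, every MoT satisfies*
$$\mathcal L\ge\mathcal L^*(\alpha)-e^{-d/\sigma_\xi}.$$

*(c) Fix any $\sigma_\xi>0$ and let $d\to\infty$. If $M\le L^{o(1)}$ and $\max_i|w_i|\le L^{-1+o(1)}$, then $\mathcal L\ge\mathcal L^*(\alpha)-o(1)$.*

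See Appendix D for the proof. For fixed $N$ and a small constant $\sigma_\xi$, parts (a) and (b) show that the infimum over all weights tends to $\mathcal L^*(\alpha)$ as $d\to\infty$. In particular, no training procedure extends the vanishing-loss conclusion of [1] to $\alpha>1/4$. Part (c) gives the same limit at every constant noise level when the experts use mean pooling followed by a readout of norm $e^{o(d)}$.

### 4.2 Benefit Characterization of Attention and Routing

**Attention-absent MoE.** Both this baseline and the MoT router depend on the input only through its token sum. The following elementary bound has the same scale as the pooled baseline in [5].

**Lemma 1** (The token sum forgets the signals). *Let $L>3$ and $\varepsilon_L=2\sqrt{d/(\sigma_\xi^2(L-3))}$. Under any two signal sets, the laws of the selected expert differ by at most $\varepsilon_L$ in total variation. Every attention-absent MoE has loss at least $(1-\varepsilon_L)\log2$.*

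Attention thus raises the attainable length from linear to exponential in $d$. Over almost all of this range, the router cannot assign classes to experts.

**Max-pooled routing and multi-head transformers.** Either of two small changes removes the first threshold.

**Proposition 3** (Squaring the length). *Fix $N$ and $\alpha<1/2$, and let $s\to0$. Each of the following models has weights with loss $o(1)$.*

*(i) An MoT with $N$ experts and router scores $\max_{x\in S}\theta_i\cdot x$.*

*(ii) An ungated sum of two heads of the form (1), provided $d>2N$.*

Both statements, and Lemma 1, are proved in Appendix E. In (i), the router finds $c_n$ and the expert separately finds $\pm v_n$, so no query has to see both. Routing then gives a benefit that no single head can match, while only one head is active. In (ii), the heads cancel each other's noise. This shows that the restriction to one head in Proposition 2 is essential.

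## 5 Conclusions and Limitations

We determined the optimal logistic loss of MoT in exponentially long contexts. The sum-pooled router fails at linear length, matching fails at $e^{d/4\sigma_\xi^2}$, and detection fails at $e^{d/2\sigma_\xi^2}$.

Our upper bounds are constructions, and we do not prove that gradient descent finds them. The lower bound for unrestricted readouts requires a sufficiently small constant $\sigma_\xi$. The results concern logistic loss and do not determine the optimal misclassification probability above the first threshold. We also do not treat the two critical values of $\alpha$, or prove that the models in Proposition 3 fail beyond $\alpha=1/2$.

## References

[1] H. Li, Q. Wu, S. Lin, Y. Liang, N. B. Shroff. Mixture-of-Transformers learn faster: A theoretical study on classification problems. arXiv:2510.27004.

[2] Z. Chen, Y. Deng, Y. Wu, Q. Gu, Y. Li. Towards understanding the mixture-of-experts layer in deep learning. NeurIPS, 2022.

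[3] H. Yang, Z. Wang, J. D. Lee, Y. Liang. Transformers provably learn two-mixture of linear classification via gradient flow. ICLR, 2025.

[4] S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis. On the role of attention in prompt-tuning. ICML, 2023.

[5] N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153.

[6] M. Ghaffari, N. Fatehi, B. Sen, N. Sabetpour, C. Morato. Context poisoning as extreme-value attention interference in long-context language models. arXiv:2609.22101.

[7] L. Bohbot et al. Token sample complexity of attention. arXiv:2512.10656.

[8] N. Yang. Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895.

[9] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. Phys. Rev. B 24, 1981.

[10] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist. 6, 1997.

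[11] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Cambridge University Press, 2014.

[12] A. Alcalde, B. Geshkovski, D. Ruiz-Balet. Attention's forward pass and Frank-Wolfe. arXiv:2508.09628.

[13] T. Ye et al. Differential Transformer. arXiv:2410.05258.

# Appendix

## A Preliminary Lemmas

In Appendices A–C, $\alpha$ is fixed and $\sigma_\xi\to0$. Put
$$\delta=\sqrt{\sigma_\xi},\qquad \zeta=e^{-d/\sigma_\xi},\qquad Y=(\xi_1,\dots,\xi_{L-4}).$$
We have $ds^2=\delta^4$ and $L/2\le e^{\rho^2/2s^2}\le L$. Hence $d$, $1/s$, $1/\zeta$ and $(C/\delta)^d$ are all $L^{o(1)}$. Constants do not depend on $d$. A term $o(1)$ may have either sign, and is uniform over the queries and regular clouds under consideration.

We use three elementary facts. Gaussian concentration gives
$$\mathbb P(|\xi|\ge t)\le e^{-(t-\sigma_\xi)^2/2s^2}\qquad(t\ge\sigma_\xi), \tag{3}$$
so the largest token norm has bounded moments of every order. Adding a family $S'$ of keys changes an attention average by
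$$\mu_{S\cup S'}-\mu_S=\frac{Z_{S'}}{Z_{S\cup S'}}\,(\mu_{S'}-\mu_S). \tag{4}$$
Finally, at most one member $t$ of an orthonormal set $T$ has $|q\cdot t|>|q|/\sqrt2$. After possibly replacing $q$ by $-q$, we therefore have
$$q\cdot t\le|q|/\sqrt2\quad\text{for all }t\in T. \tag{5}$$

**Lemma 2** (Regular clouds). *Call $\Xi$ regular if $|\xi_{L-3}|\le\rho$ and every Lipschitz function $\phi$ satisfies*
$$\Big|s^2\log\sum_{\xi\in Y}e^{\phi(\xi)/s^2}-\max_{|u|\le\rho}\Big(\phi(u)+\frac{\rho^2-|u|^2}{2}\Big)\Big|\le C_0(1+\operatorname{Lip}\phi)\,\delta. \tag{6}$$
*For a suitable $C_0=C_0(\alpha)$ and small $\sigma_\xi$, the cloud is regular with probability at least $1-\zeta^2$.*

*Proof.* By (3), outside an event of probability $Ce^{-c\delta/s^2}$, all noise tokens have norm at most $\rho+\delta$ and the last has norm at most $\rho$. Take $\delta$-nets of $\mathbb B(0,\rho)$ and $\mathbb B(0,\rho-\delta)$, each of size at most $(C/\delta)^d\le e^{\delta/s^2}$.

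For $u$ in the first net, projection onto $u$ gives
$$\mathbb P(|\xi-u|\le2\delta)\le e^{(-|u|^2/2+2\rho\delta)/s^2}.$$
By Markov's inequality, with probability at least $1-e^{-\delta/s^2}$, each of these balls contains at most $e^{2\delta/s^2}$ times its expected number of tokens. The balls cover $Y$, and summing over them gives the upper bound in (6).

For $u$ in the second net, symmetry and Jensen's inequality give
$$\mathbb P(|\xi-u|\le\delta)\ge e^{-|u|^2/2s^2}\,\mathbb P(|\xi|\le\delta)\ge\tfrac12e^{-|u|^2/2s^2}.$$
The expected number of tokens in this ball is at least $\frac14e^{(\rho^2-|u|^2)/2s^2}\ge\frac14e^{\rho\delta/2s^2}$. By Chernoff's bound, all these counts exceed half their means with probability at least $1-e^{-\delta/s^2}$. A net point within $2\delta$ of the maximizer now gives the lower bound in (6).

The total failure probability is at most $Ce^{-c\delta/s^2}$. This is at most $\zeta^2$ because $\delta/s^2=d\sigma_\xi^{-3/2}$. ∎

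A regular cloud has three properties.

**(R1)** All its tokens have norm at most $\rho+C_0\delta$. To see this, take $\phi(u)=a|u|$ and let $a\to\infty$.

**(R2)** For every $m$, we have $|s^2\log Z_Y(m/s^2)-\lambda(m)|\le C_0(1+|m|)\delta$, where
$$\lambda(m)=\max_{0\le a\le\rho}\Big(a|m|+\frac{\rho^2-a^2}{2}\Big).$$
This is (6) for linear $\phi$. The function $\lambda$ is convex, is at least $\rho|m|$, and equals $(\rho^2+|m|^2)/2$ for $|m|\le\rho$.

**(R3)** Suppose that $\phi$ is concave and $O(1)$-Lipschitz, and that $\phi(u)-|u|^2/2$ has its global maximum at $u^*\in\mathbb B(0,\rho)$. For fixed $\nu>0$, the tokens outside $\mathbb B(u^*,\nu)$ carry at most a fraction $L^{-\nu^2/\rho^2+o(1)}$ of the sum in (6). Indeed, by strong concavity, adding $\frac12\min(|u-u^*|,\nu)^2$ to $\phi$ leaves the maximum in (6) unchanged.

The next lemma replaces the noise queries by an independent Gaussian query. A similar removal of two keys is used in [8].

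**Lemma 3** (Averaging the queries). *Let $S$ consist of $k\in\{L-4,L-3\}$ noise tokens and at most four deterministic vectors of norm $O(1)$. Let $\xi$ be a fresh noise token. Uniformly over $A$ and unit vectors $w$,*
$$\mathbb E\Big|\frac1k\sum_{l=1}^kw\cdot\mu_S(A\xi_l)-\mathbb E_\xi\,w\cdot\mu_S(A\xi)\Big|^2\le L^{-1/8+o(1)}.$$

*Proof.* Put $U_l=w\cdot\mu_S(A\xi_l)-\mathbb E_\xi\, w\cdot\mu_S(A\xi)$. Define $\tilde U_1,\tilde U_2$ in the same way with $\xi_1,\xi_2$ removed from the keys. Given the other tokens, these two variables are independent and centered, so $\mathbb E\tilde U_1\tilde U_2=0$.

By exchangeability, the expected attention paid to $\xi_1$ by $A\xi_2$ or by $A\xi$ is at most $1/(k-1)$. Now consider the attention $p_{11}$ paid to $\xi_1$ by its own query. Given $\xi_1$ with $|\xi_1|\le\rho/2$, each other noise token scores at least as high, independently, with probability at least $L^{-1/4-o(1)}$. The inequality $\mathbb E(1+\operatorname{Bin}(k-1,p))^{-1}\le1/(kp)$ and (3) give
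$$\mathbb Ep_{11}\le L^{-3/4+o(1)}+\mathbb P(|\xi_1|>\rho/2)\le L^{-1/4+o(1)}.$$

Let $V$ be the largest norm in $S$. By (4), $|U_1U_2-\tilde U_1\tilde U_2|$ is at most $CV^2$ times a sum of boundedly many such attention weights, averaged over $\xi$. Cauchy–Schwarz yields $|\mathbb EU_1U_2|\le L^{-1/8+o(1)}$. The diagonal terms contribute $O(1/L)$. ∎

The last lemma shows that if a new token attracts attention, its effect on the averaged output cannot vanish in any readout direction.

**Lemma 4** (Non-cancellation). *Let $d\ge2$, let $S$ be a nonempty finite family of vectors of norm $O(1)$, and let $H$ be any $d\times d$ matrix. Independently draw $g\sim\mathcal N(0,I)$ and $x$ uniformly from $\mathbb B(0,R)$, where $R=\Theta(1)$. Define*
$$\Psi(x)=\mathbb E_g\,\mu_{S\cup\{x\}}(Hg),\qquad p=\frac{e^{Hg\cdot x}}{Z_{S\cup\{x\}}(Hg)},\qquad u=1-\frac{|x|^2}{R^2},\qquad \bar p=\mathbb E[pu^d].$$
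*Then $\mathbb E_x|w\cdot\Psi(x)|\ge C^{-d}\bar p^{\,4}$ for every unit vector $w$, where $C$ does not depend on $H$ or on the number of tokens.*

*Proof.* By continuity, we may assume that $H$ is invertible. Gaussian integration by parts gives
$$H^\top\Psi(x)=\mathbb E_g\big[g\log Z_{S\cup\{x\}}(Hg)\big].$$
Differentiating in $x$, we obtain the Jacobian
$$D\Psi(x)=H^{-\top}\,\mathbb E_g[p\,gg^\top]\,H^\top.$$
Thus $J=\mathbb E_x[u^dD\Psi(x)]$ is similar to $\mathbb E[pu^dgg^\top]$. We bound its determinant from below and its singular values from above.

Reweight the law of $g$ by $\mathbb E_x[pu^d]/\bar p$, and let $Q$ be the resulting second-moment matrix. The new density is at most $(2\pi)^{-d/2}/\bar p$, so its entropy is at least $\frac d2\log(2\pi)+\log\bar p$. Its entropy is also at most the Gaussian value $\frac12\log\det(2\pi eQ)$. Hence $\det Q\ge e^{-d}\bar p^2$, and
$$\det J=\bar p^{\,d}\det Q\ge e^{-d}\bar p^{\,d+2}.$$

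Since $u^d$ vanishes on the boundary of the ball, integration by parts in $x$ gives
$$J=-\mathbb E_x\big[(\Psi(x)-\Psi_0)(\nabla u^d)^\top\big] \tag{7}$$
for every constant vector $\Psi_0$. Take $\Psi_0=\mathbb E_g\mu_S(Hg)$. By (4), $|\Psi(x)-\Psi_0|\le C\,\mathbb E_gp$. Also $|\nabla u^d|\le Cd\,u^{d-1}$. The sum of the singular values of $J$ is therefore at most
$$Cd\,\mathbb E[pu^{d-1}]\le Cd\,\mathbb E\big[(pu^d)^{1-1/d}\big]\le Cd\,\bar p^{\,1-1/d}.$$
By the arithmetic–geometric mean inequality, the product of the largest $d-1$ singular values is at most $C^d\bar p^{\,d-2}$. The smallest is consequently at least $C^{-d}\bar p^{\,4}$.

Finally, (7) with $\Psi_0=0$ gives $|J^\top w|\le Cd\,\mathbb E_x|w\cdot\Psi(x)|$. Enlarging $C$ completes the proof. ∎

## B Proof of Proposition 1

Let $S=T\cup\Xi$. A fresh noise query has the law of $s^{-3}g$. Put $\varphi(g)=s^3\log Z_S(s^{-3}g)$, so that $\nabla\varphi(g)=\mu_S(s^{-3}g)$. The three signal queries contribute $O(1/L)$ in root mean square. By Lemma 3 and Gaussian integration by parts,
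$$f(S)=(\Omega^{-1}b)\cdot\mathbb E_g\nabla\varphi(g)+o(1)=\mathbb E_g[(b\cdot g)\varphi(g)]+o(1)$$
in probability.

For a regular cloud, (R2) with $m=g/s$ gives $s^3\log Z_Y(s^{-3}g)=\rho|g|+o(1)(1+|g|)$. Including the remaining four tokens, we get
$$\varphi(g)=\max\Big\{\rho|g|,\max_{t\in T}g\cdot t\Big\}+o(1)(1+|g|).$$
Thus $f(S)\to F(T)$ in probability. The output is at most a constant times the largest token norm, so (3) gives convergence in mean square. ∎

## C Proof of Proposition 2

### C.1 The contrast

Let $\Xi$ be regular and put $r_1=r+C_0\delta<\rho$. For $\xi\in Y$, the vector $m=s^2A\xi$ satisfies $|m|\le\beta|\xi|$. Using $a=\kappa r_1$ in (R2), we obtain
$$s^2\log\frac{e^{r|A\xi|}}{Z_Y(A\xi)}\le(1-\kappa)\beta r_1|\xi|-\frac{\rho^2-\kappa^2r_1^2}{2}+C_0\delta.$$
Since $(1-\kappa)^2\beta^2=\kappa(1-\kappa)\le1/4$, the right side is $O(1)$-Lipschitz in $\xi$ for every $\beta$. By (6),
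$$\sum_{\xi\in Y}\frac{e^{r|A\xi|}}{Z_Y(A\xi)}\le\exp\Big(\frac{\kappa(1-\kappa)r_1^2+\kappa^2r_1^2+C\delta}{2s^2}\Big)\le\Delta L^{C\delta}. \tag{8}$$

Now consider any cloud $Y\cup\{x\}$ with $|x|\le2\rho$, and a query $q=A\xi$ with $\xi\in Y$. We claim that its contribution to the contrast has absolute value at most
$$Ce^{r|q|}/Z_Y(q). \tag{9}$$

For a pair, deleting the keys $\pm v_n$ makes the contribution zero, so (4) proves the claim.

For a quadruple, put $a_1=\max_{c}e^{q\cdot c}/Z_Y(q)$ and $a_2=\max_ve^{q\cdot v}/Z_Y(q)$, where $c\in\{c_n,c_{n'}\}$ and $v\in\{\pm v_n,\pm v_{n'}\}$. Deleting the class key from all four inputs makes the contribution zero. Deleting the other two signal keys does too. By (4), the contribution is at most $C\min(a_1,a_2)\le C\sqrt{a_1a_2}$. Since $|(c+v)/2|=1/\sqrt2$, this proves (9).

The other four queries contribute $O(1)$. Hence
$$|I(Y\cup\{x\})|\le\Delta L^{C_1\delta}\qquad(|x|\le2\rho). \tag{10}$$
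Taking $x=\xi_{L-3}$ proves part (i). We prove part (ii) in three cases, writing $T=T_1$.

### C.2 The case $\beta\to0$

Here $\Delta=L^{o(1)}$. Choose a uniformly random set $\mathcal D$ of $k=\lceil L^{1/32}\rceil$ noise tokens. Obtain $\Xi^\pm$ by adding $\pm\rho w/2$ to these tokens, and choose $\Xi'$ from $\Xi^+,\Xi^-$ by a fair coin.

Let $\varrho$ be the density of $\Xi'$ relative to $\Xi$, and let $\mathcal D'$ be an independent copy of $\mathcal D$. The Gaussian likelihood ratio formula gives
$$\mathbb E\varrho^2\le\mathbb E\,e^{|\mathcal D\cap\mathcal D'|\rho^2/4s^2}\le\sum_{j\ge0}L^{j/2}\binom kj\Big(\frac k{L-3}\Big)^j\le e^{k^2\sqrt L/(L-3)}=1+o(1).$$
Cauchy–Schwarz gives (2). The sum moves by $O(k)$, so this is a planting.

Fix a regular cloud. All scores are $O(\beta/s^2)=o(\log L)$. Thus all attention weights are $L^{-1+o(1)}$, also after shifting or deleting $\mathcal D$. Deleting the signal keys and using (4) shows that $|I(\Xi')|\le L^{o(1)}$.

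By (R3) with $\phi=0$, for each fixed $\nu\in(0,\rho)$, at most $L^{1-\nu^2/\rho^2+o(1)}$ noise tokens have norm above $\nu$. This has two consequences. Every attention average is $o(1)$, also after shifting or deleting $\mathcal D$. Moreover, all tokens of $\mathcal D$ have norm at most $\rho/4$, except with probability $L^{-1/32+o(1)}$. Assume the latter event.

For a query $l$ outside $\mathcal D$, let $p_l^0$ and $p_l^\pm$ be its attention on $\mathcal D$ before and after the shifts. The shifts multiply $Z_{\mathcal D}$ by reciprocal factors, so $p_l^++p_l^-\ge p_l^0$. The shifted tokens $x$ satisfy $w\cdot x\ge\rho/4$ in $\Xi^+$ and $w\cdot x\le-\rho/4$ in $\Xi^-$. The queries in $\mathcal D$ contribute $o(k)$. By (4),
$$f(T\cup\Xi^+)-f(T\cup\Xi^-)\ge\frac\rho5\,\Pi-o(k),\qquad \Pi=\sum_{l\notin\mathcal D}p_l^0.$$

The noise tokens receive total attention $L-L^{o(1)}$, of which $\mathcal D$ receives a fraction $k/(L-3)$ on average. Queries in $\mathcal D$ account for at most $k^2L^{-1+o(1)}$ of this. Hence $\mathbb E_{\mathcal D}\Pi=(1+o(1))k$.

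Since $\Pi\le kL^{o(1)}$, we have $\Pi\ge k/2$ with probability at least $L^{-o(1)}$. This dominates the excluded probability. Therefore $|f(T\cup\Xi')|\ge\rho k/25$ with conditional probability at least $L^{-o(1)}$, as required.

### C.3 Planting one token

In the other two cases, we take $\Xi'=Y\cup\{x\}$, where $x$ is uniform in $\mathbb B(0,R)$ and $R=\rho+o(1)$. The sum of a regular cloud moves by $O(1)$, and (10) bounds the contrast.

Let $\omega$ be the ratio of the uniform density to the noise density. Since
$$\operatorname{vol}\mathbb B(0,R)\,(2\pi s^2)^{-d/2}\ge\mathbb P(|\xi|\le R)\ge\tfrac12,$$
we have $\sup\omega\le2e^{R^2/2s^2}=L^{1+o(1)}$. After a random permutation, $\Xi'$ has density $(L-3)^{-1}\sum_j\omega(\xi_j)$ relative to $\Xi$. Its second moment is at most $1+\sup\omega/(L-3)=L^{o(1)}$. This proves (2), so it remains to bound the output from below.

### C.4 The case $\beta\to\beta_\infty\in(0,\infty)$

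Take $R=\rho$, and put
$$B=s^2A,\qquad K=BB^\top(I+BB^\top)^{-1}.$$
The largest eigenvalue of $K$ is $\kappa$. Choose a corresponding unit eigenvector $e$ satisfying (5). Fix $r'\in(r,\rho)$ and a small constant $\eta>0$ such that
$$r<r'-\eta,\qquad r'+\eta<\rho,\qquad \rho(r'-\eta)>r'/\sqrt2+\eta.$$
The last condition can be met because $\rho>1/\sqrt2$.

Since $w^\top(I-K)w\ge1-\kappa$, one of the two points $x_0=r'e\pm\eta w$ satisfies
$$|w\cdot(x_0-m^*)|\ge\eta(1-\kappa),\qquad m^*=Kx_0. \tag{11}$$
We have $\kappa(r'-\eta)\le|m^*|\le r'+\eta$, and $m^*\cdot t\le\kappa(r'/\sqrt2+\eta)$ for $t\in T$. Thus $\lambda(m^*)-m^*\cdot t$ is bounded below by a positive constant. The same holds for $\lambda(m^*)-m^*\cdot x_0$, by taking $a=r'+\eta$ in the definition of $\lambda$.

Consider the concave, $O(1)$-Lipschitz function $\phi(u)=x_0\cdot Bu-\lambda(Bu)$ and the point
$$u^*=B^\top(I+BB^\top)^{-1}x_0.$$
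Then $Bu^*=m^*$, $|u^*|\le|x_0|/2$, and $\nabla\phi(u^*)=B^\top(x_0-m^*)=u^*$. Hence $u^*$ is the global maximizer in (6). Using $|u^*|^2=x_0^\top K(I-K)x_0$, we find that the maximum is
$$\Gamma=\tfrac12x_0^\top Kx_0\ge\tfrac12\kappa(r'-\eta)^2.$$

Insert any $x\in\mathbb B(x_0,\delta)$ into $T\cup Y$. By (4), the output of the query $q=A\xi$ changes by
$$p_\xi\; w\cdot(x-\mu_{T\cup Y}(q)),$$
where $p_\xi$ is its attention on $x$. By (R2), $p_\xi\le e^{\phi(\xi)/s^2}L^{o(1)}$ for every $\xi\in Y$.

Fix a sufficiently small constant $\nu>0$, and first suppose that $|\xi-u^*|\le\nu$. The positive gaps above and (R2) show that $Z_T(q)+e^{q\cdot x}=o(Z_Y(q))$. Therefore $p_\xi=e^{\phi(\xi)/s^2}L^{o(1)}$. Also, (R3) for the linear function $u\mapsto B\xi\cdot u$ gives
$$\mu_{T\cup Y}(q)=B\xi+o(1)=m^*+O(\nu)+o(1).$$
By (11), the changes at all these queries have the same sign and have size at least $\frac12\eta(1-\kappa)p_\xi$. By (6) and (R3), their sum has size at least $e^{\Gamma/s^2}L^{-o(1)}$.

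By (R3), the other queries from $Y$ contribute at most $e^{\Gamma/s^2}L^{-\nu^2/\rho^2+o(1)}$. The remaining four contribute $O(1)$. Since $r'-\eta>r$, there is $c>0$ such that
$$|f(T\cup Y\cup\{x\})-f(T\cup Y)|\ge4\Delta L^c\qquad(x\in\mathbb B(x_0,\delta)).$$

For $x\in\mathbb B(0,\delta)$, the same difference is at most $\Delta L^{o(1)}$ by (8). Consequently $|f(T\cup Y\cup\{x\})|\ge\Delta L^c$ throughout one of these two balls: use the ball at $0$ if $|f(T\cup Y)|\ge2\Delta L^c$, and the ball at $x_0$ otherwise. Each has probability $(\delta/\rho)^d=L^{-o(1)}$.

### C.5 The case $\beta\to\infty$

Put $h=\delta+\beta^{-1/2}$, $\rho_1=\rho+C_0\delta$, and $R=\rho_1+4h$. We apply Lemma 4 with $S=T\cup Y$ and $H=sA$.

Call $q=Hg$ *admissible* if it satisfies (5) and $|q|\ge(\log L)/h$. By symmetry and projection on a top singular direction, this has probability at least
$$\tfrac12\,\mathbb P\Big(|g_1|\ge\frac{s\log L}{h\beta}\Big)=L^{-o(1)}.$$
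The equality holds because the square of the threshold is $O(\log L/\beta)$.

For a regular cloud and an admissible query, (R1) and (5) give
$$\log Z_S(q)\le\log L+\rho_1|q|\le(\rho_1+h)|q|.$$
Every $x\in\mathbb B((\rho_1+2h)q/|q|,\,h)$ therefore has $p\ge1/2$, and it also has $u\ge h/R$. This ball has probability $(h/R)^d$. Thus
$$\bar p\ge L^{-o(1)}(h/R)^{2d}=L^{-o(1)},$$
and Lemma 4 gives $\mathbb E_x|w\cdot\Psi(x)|\ge L^{-o(1)}$.

Apply Lemma 3 for each $x$, average over $x$, and use Markov's inequality. Outside an event of probability $L^{-1/32+o(1)}$,
$$\mathbb E_x\big|f(T\cup Y\cup\{x\})-(L-4)\,w\cdot\Psi(x)\big|\le L^{31/32}.$$
Hence $\mathbb E_x|f(T\cup\Xi')|\ge L^{1-o(1)}$. Since $|f|\le CL$, the output is at least $L^{1-o(1)}$ in absolute value with conditional probability at least $L^{-o(1)}$. Finally, $\Delta\le L^{r^2/\rho^2}$ and $r<\rho$. This completes the proof of Proposition 2. ∎

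## D Proof of Theorem 1

### D.1 Part (a)

Let $U_1$ have the $2N$ signals as rows, and let $U_2$ have $2N$ orthonormal rows perpendicular to them. The map $U=U_1+aU_2$ sends the signals to the standard basis of $\mathbb R^{2N}$, and the noise to $\mathcal N(0,(1+a^2)s^2I)$. An expert $(w,A)$ on the mapped tokens is reproduced by $(U^\top w,U^\top AU)$. By choosing $a=O(1)$, we may assume that $d=2N$, and we may increase $\rho$ to any fixed larger value.

By Proposition 1, if the readout is multiplied by a constant $t$, the loss tends to $\mathbb E\,\ell(tyF(T))$. We let $t\to\infty$ sufficiently slowly, with $t\le\log L$. It remains to choose $\Omega$ and $b$.

**The case $1/4<\alpha<1/2$.** Take $\Omega=I$ and $b=\sum_nv_n$. By symmetry,
$$F(T)=(y+\epsilon)\,\mathbb E\big[g_1\max\{\rho|g|,g_1,g_2,g_3\}\big].$$
Pairing $g_1$ with $-g_1$ shows that the expectation is positive for $\rho<1$. Half of the signal sets have positive margin and the others have margin zero. The loss therefore tends to $\frac12\log2$.

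**The case $\alpha<1/4$.** It suffices to obtain $yF(T)>0$ for all $T$ when $\rho<1/\sqrt2$ is sufficiently close to $1/\sqrt2$. For small $\tau>0$ and a scalar $z$, take
$$\Omega=I-\tau\sum_{n\ne n'}(c_nv_{n'}^\top+v_{n'}c_n^\top),\qquad b=z\sum_nc_n+\sum_nv_n.$$
Put $p=N+1$. On the unit sphere, define
$$\psi(u)=(b\cdot u)(u^\top\Omega u)^{-p},\qquad \phi_t(u)=(u\cdot t-\rho)_+.$$
The function $(b\cdot g)\rho|g|$ is odd and has mean zero. Subtracting it and using polar coordinates shows that, up to a positive factor depending only on $\Omega$,
$$F(T)=\int\psi\,\max_{t\in T}\phi_t.$$
We drop this factor. For $\rho>1/\sqrt3$, the three caps have no common point, so
$$F(T)=\sum_{t\in T}G(t)-\sum_{\{t,t'\}\subset T}O(t,t'),\qquad G(t)=\int\psi\phi_t,\qquad O(t,t')=\int\psi\min(\phi_t,\phi_{t'}).$$

The function $G$ is odd. The construction is invariant under simultaneous permutations of the indices of the $c_n$ and $v_n$. Thus $G(c_n)=G_c$ and $G(v_n)=G_v$ do not depend on $n$, and $F(T)=F_{y\epsilon}$ depends only on the two signs.

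As $\rho\uparrow1/\sqrt2$, the overlap of two caps shrinks to $(t+t')/\sqrt2$. The mass $m_\rho=\int\min(\phi_t,\phi_{t'})$ is positive, is the same for all orthonormal pairs, and tends to zero. Uniformly over bounded $z$,
$$O(t,t')=m_\rho\big[\psi((t+t')/\sqrt2)+o(1)\big].$$
Since $O(v_1,-v_2)=O(-v_1,v_2)$, we obtain
$$\begin{aligned}F_{+-}-F_{-+}&=O(c_1,v_2)-O(c_1,-v_2)-O(c_1,v_1)+O(c_1,-v_1)\\&=\frac{m_\rho}{\sqrt2}\,[\,j(z,\tau)+o(1)\,],\end{aligned} \tag{12}$$
where
$$j(z,\tau)=(1+z)(1-\tau)^{-p}+(1-z)(1+\tau)^{-p}-2.$$

We choose $\tau$ by working at $\rho=1/\sqrt2$. Write $u_n=u\cdot c_n$ and $u_n'=u\cdot v_n$, and put $a_0=\int u_1\phi_{c_1}>0$. We have
$$(u^\top\Omega u)^{-p}=1+2p\tau\sum_{n\ne n'}u_nu'_{n'}+\mathcal O(\tau^2).$$
Terms that are odd in a coordinate other than $u_1$ integrate to zero against $\phi_{c_1}$. Hence
$$G_c=z\,(a_0+\mathcal O(\tau))+2p\tau(N-1)\int u_1(u_2')^2\phi_{c_1}+\mathcal O(\tau^2).$$
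By rotational symmetry about $c_1$, and because $u_1^2\ge1/2$ on the cap,
$$0\le\int u_1(u_2')^2\phi_{c_1}=\int u_1\,\frac{1-u_1^2}{2N-1}\,\phi_{c_1}\le\frac{a_0}{2(2N-1)}.$$
The solution $z_*$ of $G_c=0$ thus satisfies $|z_*|\le p\tau/2+\mathcal O(\tau^2)$. It follows that
$$j(z_*,\tau)=p(p+1)\tau^2+2pz_*\tau+\mathcal O(\tau^3)\ge p\tau^2+\mathcal O(\tau^3).$$
At $z=z_*$, we also have $G_v=a_0+\mathcal O(\tau)$. Fix $\tau$ small enough that $j(z_*,\tau)$ and this value of $G_v$ are both positive.

For $\rho$ just below $1/\sqrt2$, choose $z$ to solve the linear equation $F_{+-}+F_{-+}=0$. Its coefficients converge to those of $2G_c=0$, so $z\to z_*$. By (12), eventually $F_{+-}=-F_{-+}>0$. Also $F_{++}\to2G_v>0$ and $F_{--}\to-2G_v<0$. All margins are positive, which proves (a).

### D.2 Part (b)

There is nothing to prove for $\alpha<1/4$. Pairs partition all signal sets, and quadruples partition the half with $\epsilon=-y$. We use pairs if $\alpha>1/2$ and quadruples if $1/4<\alpha<1/2$. In both cases $\rho>r$.

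Fix a group and the router perturbations. Let $\bar\ell(\Xi)$ be the average MoT loss over the group when its members share the cloud $\Xi$. It suffices to show that $\mathbb E\bar\ell\ge\log2-\zeta$ for all small $\sigma_\xi$, uniformly in the other parameters. Suppose that this fails along a sequence of instances with $\sigma_\xi\to0$.

**The router.** Call a cloud *stable* if the router makes the same choice at every point within $L^{1/4}$ of its token sum. The decision boundaries lie in at most $M^2$ hyperplanes, and the sum has law $\mathcal N(0,(L-3)s^2I)$. Since $M\le1/\zeta=L^{o(1)}$,
$$\mathbb P(\text{not stable})\le\frac{M^2L^{1/4}}{s\sqrt{L-3}}=L^{-1/4+o(1)}. \tag{13}$$
This is eventually at most $\zeta^2$.

Let $\mathcal G_i$ be the event that the cloud is regular and stable and that this common choice is $i$. On $\mathcal G_i$, every member of the group goes to expert $i$, both before and after any planting.

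**Small experts.** Let $\Delta_i$ be the quantity in Proposition 2 for expert $i$. Call the expert *small* if $|w_i|\Delta_iL^{C_1\delta}\le\zeta^2$, and *large* otherwise. For a small expert, Proposition 2(i) gives $|I(\Xi)|\le\zeta^2$ on $\mathcal G_i$. Since $\ell(z)\ge\log2-z/2$, on this event
$$\bar\ell(\Xi)\ge\log2-\zeta^2. \tag{14}$$

**Large experts.** If large experts exist, choose one that maximizes $\mathbb P(\mathcal G_i)$. Pass to a subsequence along which its $\beta$ converges in $[0,\infty]$, and apply Proposition 2(ii).

On the event described there, one output has size at least $|w_i|\Delta_iL^c$, while the sum of the at most four margins has size at most $|w_i|\Delta_iL^{o(1)}$. Some margin is therefore at most $-|w_i|\Delta_iL^c/4$. Since $|w_i|\Delta_i\ge L^{-o(1)}$, this implies $\bar\ell(\Xi')\ge L^{c/2}$.

We assumed that $\mathbb E\bar\ell<\log2$. Thus (2) and Markov's inequality give
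$$(\mathbb P(\mathcal G_i)-L^{-c})\,L^{-o(1)}\le\mathbb P\big(\bar\ell(\Xi')\ge L^{c/2}\big)\le L^{-c/4+o(1)}.$$
The events $\mathcal G_i$ of all large experts consequently have total probability at most $ML^{-c/4+o(1)}\le\zeta^2$.

Combining this with Lemma 2, (13) and (14), we eventually have
$$\mathbb E\bar\ell\ge(1-3\zeta^2)(\log2-\zeta^2)>\log2-\zeta.$$
This contradiction proves (b).

### D.3 Part (c)

Use the same groups and fix $r'\in(r,\rho)$. By (3), with probability $1-o(1)$, all tokens have norm at most $V_0=\sigma_\xi+\rho+1$. Take an $(r'-r)/V_0$-net of the unit sphere with $L^{O(1)}$ points.

For each net point $u$, the number of noise tokens with $u\cdot\xi\ge r'$ is binomial with mean $L^{1-r'^2/\rho^2-o(1)}$. By Chernoff's bound, with probability $1-o(1)$ all these counts exceed $L^c$, for some constant $c\in(0,1)$. On these events,
$$Z_\Xi(q)\ge L^ce^{r|q|}\quad\text{for every }q.$$

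The proof of (9), with $Z_\Xi$ in place of $Z_Y$, uses only bounded token norms. It gives $|I(\Xi)|\le CL^{1-c}|w_i|=o(1)$ simultaneously for all experts. The bound (13) still holds. Hence $\bar\ell\ge\log2-o(1)$ with probability $1-o(1)$, uniformly over groups and router perturbations. This proves (c). ∎

## E Proofs of Lemma 1 and Proposition 3

**Lemma 1.** Given $T$, the token sum is Gaussian with covariance $(L-3)s^2I$ and a mean of norm $\sqrt3$. Two such laws have total variation distance at most
$$\frac{2\sqrt3}{\sqrt{2\pi}\,s\sqrt{L-3}}\le\varepsilon_L.$$
Applying the router cannot increase this distance.

An attention-absent expert outputs $w_i\cdot\sum_{x\in S}x$. For the two members of a pair, the MoE outputs can therefore be coupled to agree with probability at least $1-\varepsilon_L$. The labels are opposite, and $\ell(z)+\ell(-z)\ge2\log2$. ∎

**Proposition 3(i).** Take $\theta_i=c_i$. The true class scores at least $1$. With probability $1-o(1)$, every other class scores at most $\rho+o(1)<1$.

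Let expert $i$ be the one-dimensional expert of Proposition 1, with $\Omega=b=1$, applied to the coordinate $v_i\cdot x$. For the true class, its output tends to
$$\mathbb E\big[g\max\{\rho|g|,yg\}\big]=y(1-\rho)/2.$$
All $N$ outputs have bounded second moments, so misrouting contributes $o(1)$ to the loss. Scaling the readouts up sufficiently slowly completes the proof.

**Proposition 3(ii).** Choose a unit vector $z$ perpendicular to all signals. Use the heads $(w,A_1)$ and $(-w,A_2)$, where
$$w=\sum_nv_n+\frac{1+\rho}2\sum_nc_n,\qquad A_1=t\,zz^\top+s^{-3}\sum_nv_nc_n^\top,\qquad A_2=t\,zz^\top+s^{-3}\sum_nc_nc_n^\top.$$

First let $t\to\infty$ with $L$ fixed. Except with probability $2^{4-L}$, the numbers $z\cdot\xi_j$ take both signs. Each noise query then selects the same noise token in both heads, so its two answers cancel. By (3) and dominated convergence, we can choose a finite $t=t(L)$ for which all noise queries together contribute $o(1)$ in mean square.

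The queries from $yv_n$ and $\epsilon v_{n'}$ are zero in both heads, so their answers also cancel. Only the query from $c_n$ remains.

In the first head, the attention average of $v_n\cdot x$ is within $s^3\log L=o(1)$ of its maximum. With probability $1-o(1)$, this maximum is $1$ for $y=1$ and $\rho+o(1)$ for $y=-1$, and the other two signals receive vanishing attention. The remaining noise coordinates are independent of the weights and contribute $O(s)$ in root mean square.

By the same argument, the second head selects $c_n$ and contributes $-(1+\rho)/2+o(1)$. The total output tends to $y(1-\rho)/2$, in mean square by (3). Scaling $w$ up sufficiently slowly gives loss $o(1)$. ∎
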